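# Metric Entropy and the Bit Complexity of Nonconvex Decentralized Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

Xian, Huang and Huang (2021) proved that a decentralized quantized Frank-Wolfe method reaches gap $\epsilon$ on a smooth nonconvex problem in $O(\epsilon^{-4})$ iterations. Each iteration sends at least $d$ bits in dimension $d$. Later compressed Frank-Wolfe methods need about $d\epsilon^{-2}$ bits on a fixed number of nodes. We show that the dimension can be replaced by a geometric quantity of the constraint set, which is at most $d+1$ and can be independent of $d$. If the set has metric entropy at most $A\theta^{-\alpha}$ at scale $\theta$, our algorithm sends $\tilde O(A\epsilon^{-\max\{2,1+\alpha\}})$ bits per link on any connected network. Each node uses $O(\epsilon^{-2})$ linear minimizations and $O(\epsilon^{-2}+\epsilon^{-4}/M)$ stochastic gradients, where $M$ is the number of nodes. For every $\alpha\ge1$ we prove a lower bound that matches the bit count up to logarithms and holds for all randomized protocols. In particular, the optimal exponent of $1/\epsilon$ on high-dimensional $\ell_p$ and Schatten-$p$ balls, $1<p<2$, is $(2+p)/(2-p)$.

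## Introduction

In decentralized learning, $M$ nodes hold different data and exchange messages only with their neighbors. We study the problem

$$\min_{x\in\Omega} f(x)=\frac1M\sum_{i=1}^M f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim D_i}F^{(i)}(x;\xi).\tag{1}$$

Here $\Omega\subset\mathbb R^d$ is convex and compact, each $f_i$ is smooth and possibly nonconvex, and the distributions $D_i$ are arbitrary.

The DQSFW algorithm of Xian, Huang and Huang (2021) combines Frank-Wolfe steps, gradient tracking and compressed gossip. Their main theorem bounds the expected Frank-Wolfe gap by $O(T^{-1/4})$ after $T$ iterations. This analysis, like later ones, measures compression error in the Euclidean norm, so the bit count grows with $d$.

A linear oracle, however, only compares points of $\Omega$. Gradient errors in directions where $\Omega$ is thin hardly affect it. This raises a question:

*How many bits does it take to find a stationary point of (1), and how does the answer depend on the constraint set?*

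Our **contributions** are as follows.

1. We give the Dyadic Sketched Frank-Wolfe (DSFW) algorithm, which sends $\tilde O(\Psi\epsilon^{-2})$ bits per link and has linear speedup in samples. The factor $\Psi$ is at most $d+1$. For a set of normalized Gaussian width $\omega$, it is $O(\min\{\omega\sqrt d,\omega^2/\epsilon\})$.
2. For sets of metric entropy at most $A\theta^{-\alpha}$, we deduce the dimension-free bound $\tilde O(A\epsilon^{-\max\{2,1+\alpha\}})$.
3. We prove a lower bound for arbitrary protocols, stated in terms of disjoint caps of $\Omega$. It shows that the entropy bound is optimal for every $\alpha\ge1$. It also determines the complexity of $\ell_p$ balls and Schatten-$p$ balls with $1<p<2$, and of ellipsoids with polynomially decaying axes.

### Notations

$\|\cdot\|$ is the Euclidean norm, or the Frobenius norm for matrices. A bar denotes an average over nodes, and $Z$ is a standard Gaussian vector. $\mathcal N(\Omega,r)$ is the least number of Euclidean balls of radius $r$ that cover $\Omega$. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors and constants that depend on $\alpha$ or $p$. When only $\epsilon$ is displayed, the parameters $L,D,\Delta,G,\sigma$ defined below are treated as constants.

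## Related Works

### Decentralized Frank-Wolfe

Wai et al. (2017) introduced decentralized Frank-Wolfe with exact gradients. DQSFW added stochastic gradients and compression, and Francis and Chepuri (2023) studied a compressed push-sum variant. For unconstrained problems, Islamov, Gao and Stich (2025) obtain linear speedup with contractive compressors. We aggregate along a spanning tree, as Vogels et al. (2021) do.

### Quantized Frank-Wolfe

Zhang et al. (2020) studied quantized Frank-Wolfe with a server. The closest later results that we know are MARINA-FW and EF21-FW of Nazykov et al. (2024). With exact local gradients they reach gap $O(T^{-1/2})$, which gives $\tilde O(d\epsilon^{-2})$ bits for fixed $M$.

Several parts of our algorithm are known. Compressing gradient differences is the idea of MARINA (Gorbunov et al. 2021). Shared Gaussian sketches appear in CORE (Yue et al. 2023), where the saving comes from a Hessian of small trace. Gaussian width governs sketch size in constrained least squares (Pilanci and Wainwright 2015), and Acharya et al. (2019) obtain sublinear communication for convex norm-bounded models. The dyadic schedule is the binary counting scheme of Dwork et al. (2010), which Arora et al. (2023) applied to gradient differences. The new step is to match each time scale to a spatial scale of $\Omega$.

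| Algorithm | Network | Gradients per node | Bits per link, fixed $M$, up to logarithms |
|---|---|---|---|
| DQSFW | decentralized | $\epsilon^{-4}$ stochastic | $d\epsilon^{-4}$ |
| MARINA-FW, EF21-FW | server | exact gradients | $d\epsilon^{-2}$ |
| DSFW | decentralized | $\epsilon^{-2}+\epsilon^{-4}/M$ stochastic | $\epsilon^{-2}\min\{\omega\sqrt d,\ \omega^2/\epsilon,\ A\epsilon^{-(\alpha-1)_+}\}$ |

Table 1: Guarantees for gap $\epsilon$. One always has $\omega\le\sqrt d$.

### Communication Lower Bounds

Huang et al. (2022) prove round lower bounds for a restricted class of algorithms that use compressors. Babichenko, Dobzinski and Nisan (2019) prove bit lower bounds for discrete local search. We use a theorem of Göös and Pitassi (2018), which builds on Huynh and Nordström (2012).

Our hard function stores checkpoints of a verifiable path. This idea comes from pebbling (Bennett 1989) and from its use in continuous local search (Hubáček and Yogev 2017). The smooth gates are in the spirit of Carmon et al. (2020). The construction here must also keep its derivatives nearly linear in the path length, and pass a long message through $\Omega$ at each step.

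## Counterexample

Two natural approaches fail to remove the dimension.

First, suppose a compressor with $b$-bit outputs satisfies $\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$ on the unit ball, as DQSFW requires. Then $2^b$ balls of radius $\sqrt{1-\delta}$ cover that ball, and comparing volumes gives $b\ge\delta d/2$. This obstruction is known (Safaryan, Shulgin and Richtárik 2022).

Second, one might quantize consecutive gradient differences just accurately enough for the linear oracle. Take $\Omega=[-1,1]\times[-\theta,\theta]$, and let the gradient change by $(0,\lambda)$ in each iteration. Rounding this change to zero affects any comparison of feasible points by at most $2\theta\lambda$. But the errors add up to $2t\theta\lambda$ after $t$ iterations, so the second coordinate cannot be ignored.

In this example it suffices to refresh the second coordinate once every $1/\theta$ iterations. DSFW does this at all scales simultaneously.

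## New Dyadic Sketched Frank-Wolfe Algorithm

The constants $L,D,\Delta,G,\sigma$ are those of Assumptions 1–5 below. Fix $0<\epsilon\le\min\{LD^2,GD\}$ and set

$$\lambda=\frac{\epsilon}{6D},\quad \eta=\frac{\lambda}{LD},\quad T=\Big\lceil\frac{L\Delta}{\lambda^2}\Big\rceil,\quad b=1+\Big\lfloor\frac{\sigma^2}{M\lambda^2}\Big\rfloor,\quad \theta_0=\frac\lambda G,\quad K=\Big\lfloor\log_2\frac1{\theta_0}\Big\rfloor .$$

Choose a compact $\Omega'\subseteq\Omega$ such that every point of $\Omega$ is within distance $\theta_0D$ of $\Omega'$. The choice $\Omega'=\Omega$ is allowed. For a vector $v$ and an orthogonal projection $P$, put

$$\|v\|_*=\max_{x,y\in\Omega'}\langle v,x-y\rangle\le D\|v\|,\qquad w(P)=\mathbb E\|(I-P)Z\|_* .$$

Define

$$N(\theta)=1+\min_P\Big\{\operatorname{rank}P+\frac{w(P)^2}{\theta^2D^2}\Big\},\qquad \Psi=\max_{\theta_0\le\theta\le1}\theta N(\theta).\tag{2}$$

For $0\le j\le K$, let $N_j=N(2^{-j})$ and let $P_j$ attain the minimum. Let the rows of $U_j$ be an orthonormal basis of the range of $P_j$. Set

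$$m_j=\lceil81(K+1)^2N_j\rceil,\qquad \tau_j=\frac{\lambda}{(K+1)\sqrt{N_j}}.$$

None of these objects depends on the data.

**The averaging step $\mathcal Q_j$.** Node $i$ holds a vector $u^{(i)}$.

1. All nodes draw the same fresh standard Gaussian matrix $\Phi\in\mathbb R^{m_j\times d}$ from a common seed.
2. Node $i$ rounds each entry of $\tau_j^{-1}\big(U_ju^{(i)},\,\Phi(I-P_j)u^{(i)}\big)$ to the nearest integer.
3. These integer vectors are summed up a fixed spanning tree, and the total is sent back down. An integer $z$ is encoded by a prefix code of length $O(\log(2+|z|))$.
4. Each node multiplies the total by $\tau_j/M$ to get $(y',y'')$, and returns $U_j^\top y'+(I-P_j)\Phi^\top y''/m_j$.

**Algorithm 1: Dyadic Sketched Frank-Wolfe (DSFW)**

**Input:** a common point $x_0\in\Omega$.
**Output:** $x_{\hat t}$, with $\hat t$ uniform on $\{0,\dots,T-1\}$.

For $t=0,\dots,T-1$, node $i$ does the following.

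1. Compute the average $g_t^{(i)}$ of $b$ fresh stochastic gradients at $x_t$.
2. Let $j$ be the largest integer in $[0,K]$ such that $2^j$ divides $t$.
3. If $j=K$, set $v_t=\mathcal Q_K\big((g_t^{(i)})_i\big)$. Otherwise set $v_t=v_{t-2^j}+\mathcal Q_j\big((g^{(i)}_t-g^{(i)}_{t-2^j})_i\big)$.
4. Compute $d_t\in\arg\min_{x\in\Omega'}\langle v_t,x\rangle$, using a common tie-breaking rule.
5. Set $x_{t+1}=(1-\eta)x_t+\eta d_t$.

All nodes compute the same $v_t$ and the same feasible $x_t$. Model parameters are therefore never transmitted.

## Convergence Analysis

The proofs are in the Supplementary Material. Stationarity is measured by the Frank-Wolfe gap

$$\mathcal G(x)=\max_{y\in\Omega}\langle\nabla f(x),x-y\rangle .$$

**Assumption 1** (Lipschitz Gradient). Each $\nabla f_i$ is $L$-Lipschitz on $\Omega$.

**Assumption 2** (Compact Domain). $\Omega$ is convex and compact, with diameter $D>0$.

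**Assumption 3** (Initial Gap). $f(x_0)-\min_\Omega f\le\Delta$, where $\Delta>0$.

**Assumption 4** (Network). The communication graph is connected, and the nodes share a random seed.

**Assumption 5** (Gradients). On $\Omega$ we have $\|\nabla f_i\|\le G$. Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use independent samples.

Lemma 1 bounds the error of one averaging step, and Lemma 2 bounds the tracking error. Lemma 3 relates $\Psi$ to standard measures of the size of $\Omega$. They are proved in **section A**.

**Lemma 1.** *If the inputs of $\mathcal Q_j$ are independent of $\Phi$ and $\mathbb E\|\bar u\|\le3\cdot2^j\lambda$, then*
$$\mathbb E\big\|\mathcal Q_j\big((u^{(i)})_i\big)-\bar u\big\|_*\le\frac{2\lambda D}{K+1}.$$

**Lemma 2.** *For every $t$, $\ \mathbb E\|v_t-\nabla f(x_t)\|_*\le3\lambda D$.*

**Lemma 3.** *(a) Let $\omega=D^{-1}\mathbb E\max_{x,y\in\Omega}\langle Z,x-y\rangle$. With $\Omega'=\Omega$,*
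$$\Psi\le1+\min\{\omega\sqrt d,\ \omega^2/\theta_0\}\le1+d.$$
*(b) Suppose that $A\ge1$, $\alpha>0$ and*
$$\log\mathcal N(\Omega,\theta D)\le A\theta^{-\alpha}\quad\text{for all }0<\theta\le1.\tag{3}$$
*Then $\Omega'$ can be chosen so that $\Psi=\tilde O\big(A\theta_0^{-(\alpha-1)_+}\big)$, with no dependence on $d$.*

The main upper bound is proved in **section B**.

**Theorem 1.** *Under Assumptions 1–5, DSFW satisfies $\mathbb E\,\mathcal G(x_{\hat t})\le\epsilon$. Each node makes $T=\lceil36LD^2\Delta/\epsilon^2\rceil$ linear minimizations over $\Omega'$ and uses at most $T\big(1+36\sigma^2D^2/(M\epsilon^2)\big)$ stochastic gradients. The expected number of bits on each link is*
$$O\Big(\Big(T+\frac{GD}{\epsilon}\Big)\,\Psi\,\log^4\frac{M\Psi}{\theta_0}\Big).$$
*Under (3), with $\Omega'$ as in Lemma 3(b), this is $\tilde O\big(A\epsilon^{-\max\{2,1+\alpha\}}\big)$.*

For the lower bound, each node may know its function completely and may use unlimited computation and shared randomness. One designated node outputs a point of $\Omega$. As usual, timing and silence carry no information, so the traffic across a cut is the transcript of a two-party protocol. A cut is *balanced* if each side has at least $M/3$ nodes.

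**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\Omega\subset\mathbb R^{d_0}\times\mathbb R^{d_1}$ be convex and compact, with points written $(z,x)$. Let $r_0,\gamma\in(0,1]$, let $\theta>0$, and let $k\ge C$ be an integer. Assume that:*

*(i) $(z,0)\in\Omega$ whenever $\|z\|\le r_0$.*

*(ii) There are $2^k$ vectors $c_q\in\mathbb R^{d_1}$ with $\|c_q\|\le1$ and $|\langle c_q,x\rangle|\le\theta$ on $\Omega$. For each $q$, some $(0,x_q)\in\Omega$ has $\langle c_q,x_q\rangle=\theta$.*

*(iii) The caps $\{(z,x)\in\Omega:\langle c_q,x\rangle>(1-\gamma)\theta\}$ are pairwise disjoint.*

*Let $H=2^J-1$ for an integer $J$, and suppose that*
$$H\ge\max\{1/\theta,\ C/\gamma^2\},\qquad d_0\ge CJ\log(Hk),\qquad \epsilon\le\frac{\gamma^5r_0^2}{CJ^4H}.$$
*Consider any protocol with $\mathbb E\,\mathcal G\le\epsilon$ on all instances with $L=G=1$ and $\sigma=0$. For each balanced cut, there is an instance on which it sends at least $Hk/C$ bits across that cut in expectation.*

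Theorem 2 is proved in **section C**. In **section D** we combine the two theorems.

**Theorem 3.** *Let $L=G=1$, let the network be a ring or a path with $M\ge2$, and let $\epsilon$ be sufficiently small in terms of $\alpha$. The optimal worst-case expected number of bits on the busiest link is as follows, and DSFW attains it.*

| Constraint set | Range | Bits |
|---|---|---|
| Ellipsoid with semi-axes $a_i=\min\{1,(A/i)^{1/\alpha}\}$ | $\alpha\ge1$, $A\ge1$, $d\ge A\epsilon^{-\alpha}$ | $\tilde\Theta(A\epsilon^{-1-\alpha})$ |
| Unit $\ell_p$ ball in $\mathbb R^d$ | $1<p<2$, $\alpha=\frac{2p}{2-p}$, $d\ge\epsilon^{-\alpha}$ | $\tilde\Theta(\epsilon^{-(2+p)/(2-p)})$ |
| Unit Schatten-$p$ ball in $\mathbb R^{n\times n}$ | $1<p<2$, $\alpha=\frac{2p}{2-p}$, $n\ge\epsilon^{-\alpha}$ | $\tilde\Theta(n\epsilon^{-(2+p)/(2-p)})$ |

*The ellipsoid satisfies (3) with $O_\alpha(A)$ in place of $A$. Hence the entropy bound in Theorem 1 is optimal in both $A$ and $\epsilon$, up to logarithms, for every $\alpha\ge1$.*

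**Remark 1.** With $S$ samples per node, Theorem 1 gives gap $O((MS)^{-1/4}+S^{-1/2})$, compared with $O(S^{-1/4})$ for DQSFW. The exponent $1/4$ is unchanged, and the speedup is the usual one from averaging. The main gain is in bits. On the $\ell_1$ ball DSFW sends $\tilde O(\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-3}\})$ bits. On the $n\times n$ trace-norm ball it sends $\tilde O(\min\{n^{3/2}\epsilon^{-2},n\epsilon^{-3}\})$ bits. These bounds need only the ordinary linear oracle and $P_j\in\{0,I\}$, since the proofs remain valid when the minimum in (2) is restricted to a subfamily.

**Remark 2.** The assumptions on the objective are no stronger than those of Xian, Huang and Huang, and their spectral-gap assumption implies connectivity. Unlike DQSFW, our method uses a common seed, prescribes its quantizer, and takes $\epsilon$ as an input. Each iteration takes a number of rounds equal to twice the depth of the tree. For a general set, $\Omega'$ and $P_j$ may be expensive to compute. For the sets in Theorem 3, section D gives explicit choices.

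**Remark 3.** We do not prove optimality for $\alpha<1$ or for $p=1$. We also do not claim that the entropy bound is tight for each individual set satisfying (3).

## Conclusion

The communication needed for nonconvex decentralized Frank-Wolfe can be bounded by the metric entropy of the constraint set, independently of the ambient dimension. An entropy exponent $\alpha\ge1$ gives the communication exponent $1+\alpha$, and no protocol improves on this in the worst case. An exact characterization for each individual convex set remains open.

# Supplementary Material

## A. Proofs of the Lemmas

### Proof of Lemma 1

Drop the index $j$ from $P,U,N,m,\tau$, and write $w=w(P)$. By (2), $\operatorname{rank}P\le N$ and $w\le2^{-j}D\sqrt N$. Put $u'=(I-P)\bar u$. The error of $\mathcal Q_j$ is

$$U^\top r'+\frac1m(I-P)\Phi^\top r''+\Big[\frac1m(I-P)\Phi^\top\Phi u'-u'\Big],$$

where every entry of the rounding errors $r',r''$ is at most $\tau/2$ in absolute value.

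The first term has seminorm at most $D\sqrt N\tau/2$. By the triangle inequality over the rows of $\Phi$, the second has expected seminorm at most $w\tau/2$. Together they contribute at most $\lambda D/(K+1)$.

For the bracket, condition on $u'\ne0$. Set $e=u'/\|u'\|$, $a=\Phi e$ and $P'=I-P-ee^\top$. The bracket equals

$$\|u'\|\Big[\Big(\frac{\|a\|^2}{m}-1\Big)e+\frac1mP'\Phi^\top a\Big].$$

Given $a$, the vector $P'\Phi^\top a$ has the law of $\|a\|P'Z$. Also, $(I-P)Z$ is the sum of the independent centered vectors $\langle Z,e\rangle e$ and $P'Z$. Jensen's inequality therefore gives $\|e\|_*\le\sqrt{\pi/2}\,w$ and $\mathbb E\|P'Z\|_*\le w$.

We have $\mathbb E\big|\|a\|^2/m-1\big|\le\sqrt{2/m}$ and $\mathbb E\|a\|\le\sqrt m$. So the bracket has expected seminorm at most

$$\frac{(\sqrt\pi+1)\,w\,\mathbb E\|u'\|}{\sqrt m}\le9\lambda D\sqrt{N/m}\le\frac{\lambda D}{K+1}.\qquad\blacksquare$$

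### Proof of Lemma 2

The choice of $b$ gives

$$\mathbb E\|\bar g_t-\nabla f(x_t)\|^2\le\lambda^2,\qquad\mathbb E\|g_t^{(i)}-\nabla f_i(x_t)\|^2\le M\lambda^2.\tag{4}$$

Each step has length at most $\eta D=\lambda/L$. Hence $\mathbb E\|\bar g_t-\bar g_{t-2^j}\|\le(2^j+2)\lambda$. Also $\mathbb E\|\bar g_t\|\le G+\lambda\le3\cdot2^K\lambda$. So Lemma 1 applies to every call.

When $j<K$, the level of $t-2^j$ is strictly larger than $j$. Unrolling step 3 thus writes $v_t-\bar g_t$ as a sum of at most $K+1$ averaging errors, and $\mathbb E\|v_t-\bar g_t\|_*\le2\lambda D$. Adding the sampling error from (4) proves the claim. $\blacksquare$

### Proof of Lemma 3

(a) The choices $P=I$ and $P=0$ give $\theta N(\theta)\le1+\min\{\theta d,\omega^2/\theta\}$. A minimum of two numbers is at most their geometric mean. Finally, $\omega\le\mathbb E\|Z\|\le\sqrt d$.

(b) First let $\alpha\ge2$. Take for $\Omega'$ a maximal subset of $\Omega$ with pairwise distances greater than $\theta_0D$. Then $\log|\Omega'|\le A(2/\theta_0)^\alpha$. Dudley's inequality (Vershynin 2018, Chapter 8) gives

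$$w(0)\le C\int_0^D\sqrt{\log\mathcal N(\Omega',r)}\,dr=O_\alpha\big(D\sqrt A\,\theta_0^{1-\alpha/2}\log(1/\theta_0)\big).$$

Therefore $\Psi\le1+w(0)^2/(\theta_0D^2)=\tilde O(A\theta_0^{1-\alpha})$.

Now let $\alpha<2$, and take $\Omega'=\Omega$. We use the following result (Pisier 1989, Theorem 9.1; see also Li and Linde 1999).

> Let $\mathcal K\subset\mathbb R^d$ be symmetric, convex and compact. Let $e_l$ be the least radius for which $2^{l-1}$ Euclidean balls cover $\mathcal K$. For each $k\ge1$ there is an orthogonal projection $P$ of rank at most $k$ such that
> $$\mathbb E\max_{x\in\mathcal K}\langle(I-P)Z,x\rangle\le C\sum_{l\ge ck}l^{-1/2}(1+\log l)\,e_l .$$

For $\mathcal K=\Omega-\Omega$, condition (3) gives $e_l=O_\alpha(D(A/l)^{1/\alpha})$. The series converges because $1/\alpha>1/2$. Taking $k=\lceil A\theta^{-\alpha}\rceil$ gives $w(P)=O_\alpha(D\theta\sqrt k\,(1+\log k))$. Hence $N(\theta)=\tilde O(A\theta^{-\alpha})$. Maximizing $\theta N(\theta)$ over $[\theta_0,1]$ finishes the proof. $\blacksquare$

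## B. Proof of Theorem 1

The choice of $d_t$ and the density of $\Omega'$ give

$$\langle\nabla f(x_t),d_t\rangle\le\min_{x\in\Omega}\langle\nabla f(x_t),x\rangle+G\theta_0D+\|v_t-\nabla f(x_t)\|_* .$$

Note that $G\theta_0D=\lambda D$ and $L\eta D^2=\lambda D$. By smoothness,

$$\mathcal G(x_t)\le\frac{f(x_t)-f(x_{t+1})}{\eta}+\|v_t-\nabla f(x_t)\|_*+\frac32\lambda D.$$

Average over $t$, and use Lemma 2 and $\Delta/(\eta T)\le\lambda D$. This gives $\mathbb E\,\mathcal G(x_{\hat t})\le5.5\,\lambda D\le\epsilon$. The oracle counts follow from the definitions of $T$ and $b$.

It remains to count bits. By (4), every local input to $\mathcal Q_j$ has expected norm at most $4\sqrt M\,G$. So each transmitted partial sum has expected absolute value at most $M(1+4\sqrt M\,G/\tau_j)$. By Jensen's inequality and $N_j\le2^j\Psi$, its expected code length is $O(\log(M\Psi/\theta_0))$.

A call at level $j$ sends $O((K+1)^2N_j)$ integers on each tree link. There are at most $T/2^j$ calls at each level $j<K$, and at most $1+T/2^K$ calls at level $K$. The total number of integers on a link is therefore

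$$O\Big((K+1)^2\Big[N_K+T\sum_{j=0}^K2^{-j}N_j\Big]\Big)=O\big((K+1)^3(T+1/\theta_0)\Psi\big).$$

This proves the bit bound. The last claim follows from Lemma 3(b). $\blacksquare$

## C. Proof of Theorem 2

We first define a path problem that needs order $Hk$ bits. We then build a smooth function whose approximate stationary points all reveal the end of the path. Symbols introduced in this section are local to it.

### C.1 A path problem

A search problem assigns a nonempty set of valid answers to each Boolean input. An input is *critical* if it has exactly one valid answer. The block sensitivity of a function at an input is the largest number of disjoint sets of bits such that flipping any one set changes the function's value. The *critical block sensitivity* of a search problem is the minimum, over functions that solve it, of the largest block sensitivity at a critical input.

> **Theorem** (Göös and Pitassi 2018, two-party version). There is a fixed function $g:X\times Y\to\{0,1\}$, with $X$ and $Y$ finite, that has the following property. Replace each input bit of a search problem by $g(\xi,\upsilon)$, where Alice holds $\xi$ and Bob holds $\upsilon$. Every randomized protocol that solves the resulting problem with error at most $1/10$ communicates at least $c$ times the critical block sensitivity.

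Put $\nu=\lfloor k/\log_2|X|\rfloor\ge2$ and $V=(\mathbb Z/(2\nu H+1)\mathbb Z)^2$. A sequence $a\in[\nu]^H$ defines a path $v_t(a)=\sum_{l\le t}a_l\cdot(1,l)$ in $V$, with $v_0=0$.

The input has one bit for each $(t,v)\in[H]\times V$. Let $\pi(a)$ be the input whose ones are exactly the pairs $(t,v_t(a))$. On $\pi(a)$ the only valid answer is $v_H(a)$. On all other inputs every answer is valid.

Suppose $a'$ differs from $a$ only in position $l$. The two paths agree before time $l$. From time $l$ on, they differ by the nonzero shift $(a'_l-a_l)(1,l)$. For fixed $a$, these $H(\nu-1)$ shifts are distinct. Hence the sets $\pi(a')\setminus\pi(a)$ are pairwise disjoint.

On the input $\pi(a)\cup\pi(a')$, any solving function differs from at least one of $v_H(a)$ and $v_H(a')$. Averaging over such pairs shows that it has block sensitivity at least $H(\nu-1)/2$ at some $\pi(a)$. The two-party problem therefore needs at least $cHk$ bits.

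Write the players' inputs as $\xi_{t,v}$ and $\upsilon_{t,v}$. A *label* is a pair $u=(v,\xi)\in V\times X$. Define

$$m_{t,u}=\tfrac12\mathbf 1[\xi=\xi_{t,v}]+\tfrac12\,g(\xi,\upsilon_{t,v}).$$

For $t<H$ and $u=(v,\xi)$, put $v^i=v+i(1,t+1)$ for $i\in[\nu]$. We use two more objects.

* Alice knows the word $q(t,u)=(\xi_{t+1,v^i})_{i\in[\nu]}\in X^\nu$.
* For any $q\in X^\nu$, Bob can compute $\operatorname{next}(t,u,q)=(v^i,q_i)$. Here $i$ is the least index with $g(q_i,\upsilon_{t+1,v^i})=1$, or $i=1$ if there is none.

If the inputs encode a path, call $u_t=(v_t,\xi_{t,v_t})$ the *true label* at time $t\ge1$. Let $u_0$ be a fixed label with vertex $0$. Then

$$m_{t,u_t}=1,\qquad m_{t,u}\le\tfrac12\ \ (u\ne u_t),\qquad\operatorname{next}(t,u_t,q(t,u_t))=u_{t+1}.\tag{5}$$

Keep $|X|^\nu\le2^k$ of the vectors $c_q$, and index them by $q\in X^\nu$. Put $y_q(x)=\langle c_q,x\rangle/\theta$. On $\Omega$ we have $|y_q|\le1$ and $\|\nabla y_q\|\le H$.

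### C.2 The hard function

The function has $J$ registers $\ell_1,\dots,\ell_J\in\mathbb R^r$, which act as a binary counter. A short register represents a zero. A long register represents a one, and its direction stores a label. At each count, Alice's term drives $x$ into a cap. Bob's term detects that cap and starts the next register in the correct direction.

**Cutoffs.** Let $s(y)=10y^3-15y^4+6y^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $s\in C^2$ and $0\le s'\le2$. Put $S(y)=\int_0^ys$ and $\tau=1/H$. We may assume $\tau\le\gamma^2/2000$.

**Angular terms.** Choose unit vectors $e_u\in\mathbb R^r$, one for each label, with pairwise inner products at most $0.1$. Random sign vectors achieve this with $r=O(\log(Hk))$. For $\ell\ne0$ write

$$\rho=\|\ell\|,\qquad\kappa_u=\langle e_u,\ell\rangle/\rho,\qquad\chi_u=s(4\kappa_u-3),\qquad\tilde\chi_u=s(10\kappa_u-8),$$

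$$B^t=\sum_um_{t,u}\chi_u,\qquad\tilde B^t=\sum_um_{t,u}\tilde\chi_u .$$

The cones $\{\kappa_u\ge3/4\}$ are disjoint, because $\|e_u+e_{u'}\|<3/2$. So $B^t$ and $\tilde B^t$ take values in $[0,1]$. The gradient of $\kappa_u$ is orthogonal to $\ell$ and has norm $\sqrt{1-\kappa_u^2}/\rho$. For a true label $u=u_t$, (5) gives three cases.

* **(P1)** If $\kappa_u<0.8$, then $\chi_u,B^t,\tilde B^t\le1/2$.
* **(P2)** If $0.8\le\kappa_u\le0.95$, then locally $B^t=\chi_u$ and $\tilde B^t=\tilde\chi_u$. Moreover $\|\nabla\chi_u\|\ge0.9/\rho$.
* **(P3)** If $\kappa_u>0.95$, then locally $B^t=\chi_u\ge0.94$ and $\tilde B^t=\tilde\chi_u=1$.

**Radial terms.** Let $E_0=3$ and $E_j=2E_{j-1}+9$, so that $E_J=O(H)$. Define

$$h_{\rm in}(\rho)=\tau S(\rho/\tau-1),\qquad h_{\rm out}(\rho)=\tfrac32\big[\tau S(\rho/\tau-5)-S(\rho-5)\big],$$

$$h_{\rm pen}(\rho)=2E_J\big[S(2\rho-1)-S(2\rho-9)\big].$$

All three are nonnegative and nondecreasing. We use the following properties.

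* $h_{\rm in}'=1$ for $\rho\ge2\tau$.
* $h_{\rm out}\le9$ and $h_{\rm out}'\le3/2$. The derivative equals $3/2$ on $[6\tau,5]$ and vanishes for $\rho\ge6$. On $[12\tau,6]$ we have $h_{\rm out}\ge3\rho/4$.
* $h_{\rm pen}=0$ for $\rho\le1/2$. Its derivative equals $4E_J$ on $[1,4]$ and vanishes for $\rho\ge5$.

**Starting term.** With $\psi(\rho)=\rho-S(\rho-3)$, let

$$\zeta_u(\ell)=4+\psi(\rho)\kappa_u+\tfrac32\big[S(\rho-1)-S(\rho-5)\big]\chi_u .$$

Near the origin this equals $4+\langle e_u,\ell\rangle$. It is $C^2$, takes values in $[0,14]$, and has bounded first and second derivatives. For $\rho\ge6$ it depends only on the direction of $\ell$, and $\|\nabla\zeta_u\|\le50/\rho$.

**Recursion.** Let $\varphi(y)=s(2(y-1+\gamma)/\gamma)$. By (iii), at most one $\varphi(y_q(x))$ is nonzero at any point of $\Omega$. For $t<H$, let $j(t)\in[J]$ be the position of the lowest zero bit of $t$. Define

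$$R_0^{t,u}=1+y_{q(t,u)}(x)+\sum_q\varphi(y_q(x))\,\tau\,\zeta_{\operatorname{next}(t,u,q)}(\ell_{j(t)}/\tau).\tag{6}$$

Set $R_0^{H,u}=0$, and set $Q_0^t=0$ for all $t$. For $j\ge1$ and a multiple $t$ of $2^j$ in $[0,H]$, put $t'=t+2^{j-1}$ and $\rho_j=\|\ell_j\|$. Define

$$\begin{aligned}
R_j^{t,u}={}&\big(1-s(\rho_j-1)\big)R_{j-1}^{t,u}+s(\rho_j-1)E_{j-1}\\
&+s(\rho_j-3)\sum_{u'}\tilde\chi_{u'}(\ell_j)R_{j-1}^{t',u'}+h_{\rm out}(\rho_j)B^{t'}(\ell_j),\\
Q_j^t={}&\big(1-s(\rho_j-2)\big)Q_{j-1}^t+s(\rho_j-2)Q_{j-1}^{t'}+h_{\rm pen}(\rho_j)\big(1-\tilde B^{t'}(\ell_j)\big).
\end{aligned}\tag{7}$$

By induction, $0\le R_j^{t,u}\le E_j$ for feasible $x$. The hard function is

$$F(\ell,x)=\sum_{j=1}^Jh_{\rm in}(\rho_j)+Q_J^0-R_J^{0,u_0}.$$

**Lemma 4.** *For all inputs, $F=F_A+F_B$, where Alice knows $F_A$ and Bob knows $F_B$. For feasible $x$, the gradients and Hessians of both parts have norm $O(J^3H/\gamma^2)$.*

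*Proof.* In (6), Alice knows the first two terms and Bob knows the sum. Each $m_{t,u}$ also splits between the players. The recursions (7) are affine in these objects, with public coefficients. Assigning all public terms to Alice gives the decomposition.

Let $\Lambda=CH/\gamma^2$. The terms of (6), and the terms of (7) that contain no lower-level function, have values, gradients and Hessians bounded by $\Lambda$. For the sum in (6), the Hessian is $O(\tau H^2/\gamma^2+H/\gamma+1/\tau)$. For $h_{\rm out}B^{t'}$, use three facts: $h_{\rm out}\le3\rho/2$, it vanishes for $\rho\le5\tau$, and the $i$-th derivative of $\chi_u$ is $O(\rho^{-i})$.

Each step of (7) combines lower-level functions with nonnegative weights of sum at most one. Locally at most two weights are nonzero, and their first two derivatives are $O(1)$. Let $\beta_j,\beta_j',\beta_j''$ bound the value, gradient and Hessian of either player's part at level $j$. We may take

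$$\beta_j\le\beta_{j-1}+C\Lambda,\qquad\beta'_j\le\beta'_{j-1}+C(\beta_{j-1}+\Lambda),\qquad\beta''_j\le\beta''_{j-1}+C(\beta'_{j-1}+\beta_{j-1}+\Lambda).$$

All three are thus $O(J^3\Lambda)$. Each term $h_{\rm in}(\rho_j)$ has gradient $O(1)$ and Hessian $O(H)$. $\blacksquare$

### C.3 Stationary points reveal the endpoint

From now on the inputs encode a path. Call register $j$ *low* if $\rho_j<500\tau$, and *high* if $\rho_j>5$. We write $\partial_\rho$ for the radial derivative in a register.

**Lemma 5.** *Suppose $x$ is feasible and $\|\nabla_{\ell_j}F\|\le1/10$ for all $j$. Then every register is low or high. Put*
$$t=\sum_{j\text{ high}}2^{j-1},\qquad t_j=2^{j-1}+\sum_{i>j,\ i\text{ high}}2^{i-1}.$$
*Each high register satisfies $\kappa_{u_{t_j}}(\ell_j)>0.95$. In a neighborhood of the point,*
$$F=\text{const}+\sum_j\big[h_{\rm in}(\rho_j)-h_{\rm out}(\rho_j)B^{t_j}(\ell_j)\big]-R_0^{t,u_t}.\tag{8}$$

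*Proof.* We descend from $j=J$. Suppose the registers above $j$ satisfy the claim, and let $\bar t$ be the number that they represent. By (7), locally $F$ depends on $\ell_1,\dots,\ell_j$ only through

$$\sum_{i\le j}h_{\rm in}(\rho_i)+Q_j^{\bar t}-R_j^{\bar t,u_{\bar t}}.$$

Assume that register $j$ is not low. We make three observations.

*First, the first two terms of $Q_j^{\bar t}$ contribute nothing to $\nabla_{\ell_j}F$.* This is clear unless $2\le\rho_j\le3$. In that range the weights of all $R_{j-1}$ terms vanish, and we show by induction on $i<j$ that $\rho_i<2\tau$. If this holds below $i$, then every $Q_{i-1}$ vanishes locally. So $Q_j^{\bar t}$ is nondecreasing in $\rho_i$, and $\partial_{\rho_i}F\ge h_{\rm in}'(\rho_i)$. This forces $\rho_i<2\tau$. It follows that every $Q_{j-1}$ vanishes locally, as required.

*Second, the occurrences of $\ell_j$ inside the terms (6) have a small effect.* Their weights sum to at most one. They contribute no radial derivative, and their gradient has norm at most $50\tau/\rho_j\le1/10$.

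*Third, the first three terms of $R_j$ have radial derivative*

$$s'(\rho_j-1)\big(E_{j-1}-R_{j-1}^{\bar t,u_{\bar t}}\big)+s'(\rho_j-3)\sum_{u'}\tilde\chi_{u'}R_{j-1}^{t_j,u'}.$$

This lies in $[0,2E_J]$ and vanishes unless $1\le\rho_j\le4$.

If $\rho_j\ge6$, then $\partial_\rho F=1$, which is excluded. So $\rho_j<6$. Write $\kappa=\kappa_{u_{t_j}}(\ell_j)$.

* If $\kappa<0.8$, then by (P1) the penalty has radial derivative at least $2E_J$ on $[1,4]$, and at least $0$ elsewhere. Hence $\partial_\rho F\ge1-\frac34=\frac14$.
* If $0.8\le\kappa\le0.95$, then each explicit angular term of $Q_j-R_j$ is a nonincreasing function of $\kappa$, so these terms cannot cancel. By (P2), the tangential gradient has norm at least $\frac34(0.9)-\frac1{10}>\frac1{10}$.
* If $\kappa>0.95$ and $\rho_j\le5$, then by (P3) the penalty vanishes. Hence $\partial_\rho F\le1-\frac32(0.94)<-0.4$.

Each case contradicts the hypothesis. So $\rho_j>5$ and $\kappa>0.95$.

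For a low register, (7) locally selects $R_{j-1}^{\bar t,u_{\bar t}}$ and $Q_{j-1}^{\bar t}$, with weight one. For a high register it selects $R_{j-1}^{t_j,u_{t_j}}$ and $Q_{j-1}^{t_j}$, with weight one. In both cases the level-$j$ penalty vanishes locally. This continues the induction and gives (8). $\blacksquare$

The next lemma shows that a low register cannot be stationary once Bob's term supplies the true label.

**Lemma 6.** *Let $u=u_t$ be a true label with $t\ge1$. The function*
$$W(\ell)=S(\rho-1)-\tfrac32S(\rho-5)B^t(\ell)-\zeta_u(\ell)$$
*satisfies $\|\nabla W\|>1/10$ everywhere.*

*Proof.* At the origin, $\nabla W=-e_u$.

Let $0<\rho\le5$. Both angular terms of $\zeta_u$ are nondecreasing in $\kappa_u$, and $\psi(\rho)/\rho\ge0.6$. So the tangential gradient has norm at least $0.6\sqrt{1-\kappa_u^2}$. This exceeds $1/10$ when $|\kappa_u|\le0.95$. For the other directions, use

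$$\partial_\rho W=s(\rho-1)\big(1-\tfrac32\chi_u\big)-\psi'(\rho)\kappa_u .$$

Both $s(\rho-1)$ and $\psi'(\rho)$ are nonnegative, and at least one equals $1$. Thus $\partial_\rho W\le-0.4$ if $\kappa_u>0.95$, and $\partial_\rho W\ge0.95$ if $\kappa_u<-0.95$.

Now let $\rho>5$. Then

$$\partial_\rho W=1-\tfrac32\big[(1-s(\rho-5))\chi_u+s(\rho-5)B^t\big].$$

This is at least $1/4$ in case (P1) and at most $-0.4$ in case (P3). In case (P2), locally $W=S(\rho-1)(1-\frac32\chi_u)-3.5\kappa_u-4$. Since $S(\rho-1)\ge0.7\rho$, the tangential gradient has norm at least $\frac32(0.7)(0.9)$. $\blacksquare$

We now place $F$ on $\Omega$. Let $\mu=\gamma r_0/(200\sqrt J)$. Take $\ell=(\ell_1,\dots,\ell_J)$ to be the first $Jr$ coordinates of $z/\mu$.

**Lemma 7.** *If the Frank-Wolfe gap of $F$ at $(z,x)\in\Omega$ is at most $\gamma/4$, then $\kappa_{u_H}(\ell_1)>0.95$. In particular, the point determines $v_H$.*

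*Proof.* Let $\mathbf g=\nabla_\ell F$. Whenever $\rho_j\ge6$ we have $\partial_{\rho_j}F=1$. Hence $\langle\mathbf g,\ell\rangle\ge-6\sqrt J\|\mathbf g\|$.

The vector $-\nabla_xF$ is a combination of gradients of the terms (6), with nonnegative weights of sum at most one. Since $0\le\varphi'\le4/\gamma$, we get $|\langle\nabla_xF,x\rangle|\le1+56\tau/\gamma\le2$.

Test the gap at the point $(z',0)$, where $z'$ has length $r_0$ and is opposite to $\nabla_zF$. This point is feasible by (i), so

$$\gamma/4\ge(r_0/\mu-6\sqrt J)\|\mathbf g\|-2.$$

It follows that $\|\mathbf g\|\le\gamma/(60\sqrt J)$ and $\langle\mathbf g,\ell\rangle\ge-\gamma/10$. In particular, Lemma 5 applies.

Suppose that its count $t$ is less than $H$, and put $q=q(t,u_t)$. Test the gap at $(0,x_q)$, which is feasible by (ii). By (6) and (8),

$$\gamma/4\ge-\gamma/10+\big(1-y_q(x)\big)-112\tau/\gamma .$$

Hence $y_q(x)>1-\gamma/2$. So $\varphi(y_q(x))=1$, and all other terms of the sum in (6) vanish. By (5), the remaining term carries the label $u_{t+1}$.

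Register $j=j(t)$ is low and has $t_j=t+1$. By (8), locally $F$ depends on $\ell_j$ exactly through $\tau W(\ell_j/\tau)$, where $W$ is the function of Lemma 6 at time $t+1$. Then $\|\nabla_{\ell_j}F\|>1/10$, a contradiction.

Therefore $t=H$. Register $1$ is high and $t_1=H$, so Lemma 5 gives the claim. $\blacksquare$

### C.4 The reduction

By Lemma 4, the gradients and Hessians of $F_A$ and $F_B$ in the variables $(z,x)$ are bounded on $\Omega$ by $\Gamma/3$, for a public number

$$\Gamma=O\big(J^4H/(\gamma^4r_0^2)\big).$$

Let the two sides of the cut have $M_A$ and $M_B$ nodes. Give the function $MF_A/(M_A\Gamma)$ to each node on the first side, and $MF_B/(M_B\Gamma)$ to each node on the second. These functions satisfy the assumptions with $L=G=1$, and their average is $F/\Gamma$. For a large enough $C$, the hypothesis on $\epsilon$ gives $\epsilon\le\gamma/(80\Gamma)$.

Suppose a protocol sends at most $\mathcal B$ bits across the cut in expectation on every instance. Alice and Bob simulate the two sides and stop after $20\mathcal B$ bits. On a path input, Markov's inequality bounds each of two events by $1/20$: that the simulation is cut short, and that the output has $F$-gap above $\gamma/4$.

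Outside these events, the player who holds the output recovers $v_H$ by Lemma 7. That player announces it with $O(\log(Hk))$ bits. On inputs that do not encode a path, any answer is valid. Section C.1 now gives $20\mathcal B+O(\log(Hk))\ge cHk$, so $\mathcal B\ge Hk/C$. $\blacksquare$

## D. Proof of Theorem 3

All three sets have $D=2$. We may take $\Delta=2$, so $T=O(\epsilon^{-2})$ and $\theta_0=\epsilon/12$.

### Upper bounds

*Ellipsoid.* A volume estimate on the axes longer than $\theta/2$ gives

$$\log\mathcal N(\Omega,\theta)\le\sum_{a_i>\theta/2}\log(6a_i/\theta)=O_\alpha(A\theta^{-\alpha}).$$

So Theorem 1 applies. For explicit choices, let $\Omega'$ be the section by the first $\lceil A\theta_0^{-\alpha}\rceil$ coordinates, and let $P$ project onto the first $\lceil A\theta^{-\alpha}\rceil$ coordinates, with both counts capped at $d$. Then $w(P)^2\le4\sum a_i^2$, where the sum is over the coordinates between these two counts. This again gives $\Psi=\tilde O(A\theta_0^{1-\alpha})$.

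*The $\ell_p$ ball.* Note that $1/\alpha=1/p-1/2$. Let $m=\lceil\theta_0^{-\alpha}\rceil$, and let $\Omega'$ consist of the $m$-sparse vectors of the ball. Keeping the $m$ largest entries of a point of the ball moves it by at most $m^{-1/\alpha}\le\theta_0$. Points of $\Omega'$ have $\ell_1$ norm at most $m^{1-1/p}$. Hence

$$w(0)^2\le Cm^{2-2/p}\log(2d)=O\big(\theta_0^{2-\alpha}\log(2d)\big),$$

and $\Psi=O(\theta_0^{1-\alpha}\log(2d))$.

*The Schatten-$p$ ball.* Apply the same argument to singular values, with $\Omega'$ the matrices of rank at most $m$ in the ball. A standard Gaussian $n\times n$ matrix has expected operator norm at most $2\sqrt n$. This gives $\Psi=O(n\theta_0^{1-\alpha})$.

### Lower bounds

We check the conditions of Theorem 2 for a large $H=2^J-1$, with $d_0=\lceil CJ\log(Hk)\rceil$. By Hoeffding's inequality and a union bound, there are $2^k$ vectors $s_q\in\{\pm m^{-1/2}\}^m$ with pairwise inner products at most $1/2$, where $k=\lfloor cm\rfloor$. Distinct ones satisfy $\|s_q+s_{q'}\|^2\le3$.

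*Ellipsoid.* Let $m=\lfloor AH^\alpha/2\rfloor$ and $\theta=a_{2m}\ge1/H$. Place $s_q$ on coordinates $m+1,\dots,2m$, and set $(c_q)_i=\theta(s_q)_i/a_i$. Then $\|c_q\|\le1$. The maximum of $\langle c_q,\cdot\rangle$ over $\Omega$ is $\theta$, and it is attained on those coordinates.

The maximum of $\langle c_q+c_{q'},\cdot\rangle$ is at most $\sqrt3\,\theta$. So the caps are disjoint with $\gamma=1-\sqrt3/2$. Let $z$ be the first $d_0\le m$ coordinates. Since $d_0=O_\alpha(J(J+\log A))$, we have $1/r_0=1/a_{d_0}=O_\alpha(J^2)$.

*The $\ell_p$ ball.* Let $m=\lfloor H^\alpha\rfloor$, $c_q=s_q$ and $p'=p/(p-1)$. Then $\theta=\|c_q\|_{p'}=m^{-1/\alpha}\ge1/H$. For $q\ne q'$,

$$\|c_q+c_{q'}\|_{p'}^{p'}\le\Big(\frac2{\sqrt m}\Big)^{p'-2}\|c_q+c_{q'}\|^2\le\frac34(2\theta)^{p'}.\tag{9}$$

So the caps are disjoint with $\gamma=1-(3/4)^{1/p'}$. Let $z$ consist of $d_0$ further coordinates, and take $r_0=d_0^{-1/2}$.

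*The Schatten-$p$ ball.* Use the same $m$, $\theta$ and $\gamma$. Let $c_q$ consist of the first $m$ columns of a uniformly random rotation, divided by $\sqrt m$ and padded with zero columns. Choose these rotations independently.

A $1$-Lipschitz function on $SO(n)$ exceeds its mean by $t$ with probability at most $2e^{-cnt^2}$ (Vershynin 2018, Section 5.2). Hence $\langle c_q,c_{q'}\rangle>1/2$ with probability at most $2e^{-cnm/4}$. A union bound gives $2^k$ such matrices with pairwise inner products at most $1/2$, where $k$ is of order $nm$.

Inequality (9) holds for the Schatten-$p'$ norm, since $c_q+c_{q'}$ has operator norm at most $2/\sqrt m$. The maximizer of $\langle c_q,\cdot\rangle$ is a multiple of $c_q$. Let $z$ consist of $d_0$ entries of the last column, so that $r_0=1$.

*Choice of $H$.* In each case $\gamma$ depends only on $\alpha$, and $1/r_0=O_\alpha(J^2)$. We can therefore satisfy the hypothesis on $\epsilon$ with an $H$ of order $\epsilon^{-1}/\log^8(1/\epsilon)$. For small $\epsilon$, the stated dimensions leave room for all the coordinates used above.

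Theorem 2 gives lower bounds of order $AH^{1+\alpha}$, $H^{1+\alpha}$ and $nH^{1+\alpha}$, respectively. A ring or path has a balanced cut with at most two links, so one link carries at least half of these bits. $\blacksquare$
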